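# A Tight Time–Sample Trade-off for Preference-based Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-confidence identification of the Pareto optimal arms of a $K$-armed bandit whose reward vectors are ordered by a polyhedral cone with $m$ facets. The optimal sample complexity $T\log(1/\delta)$ is defined by a non-convex program. Shukla and Basu (2024) matched a convex relaxation of this program without bounding its loss, and asked what tractability costs. We answer in terms of $\kappa=1/\sin\varphi$, where $\varphi$ is the half-aperture of the widest circular cone inside the preference cone.

For every integer $t\ge1$, we give an algorithm that uses at most $(1+7(\kappa^2-1)/t)\,T\log(1/\delta)$ samples in expectation, plus an explicit lower-order term. Its running time is $(2m+1)^{2t}$ times a fixed polynomial. Under the randomised Exponential Time Hypothesis this trade-off is tight: for all $\kappa>1$ and $\rho>1$, the least running-time exponent that achieves a sample overhead $\rho$ is $\Theta(1+(\kappa^2-1)/(\rho-1))$. Over all cones, polynomial time achieves overhead $2K$, and cannot achieve $K^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

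## 1 Introduction

A clinical trial rarely measures a single outcome. A vaccine is judged on several immune responses, and experts agree only in part on how to trade one against another. The trial should find every candidate that no other candidate improves on, while enrolling few participants.

Shukla and Basu (2024) formalise this task as Preference-based Pure Exploration (**PrePEx**). Each of $K$ arms yields noisy reward vectors in $\mathbb R^L$, and a known cone $\mathcal C$ orders the means. The learner must return the exact Pareto optimal set with confidence $1-\delta$. As in best-arm identification (Garivier and Kaufmann, 2016), this takes about $T\log(1/\delta)$ samples, where the characteristic time $T$ is given by a max-min problem.

The inner minimisation ranges over a non-convex set of alternative instances. Shukla and Basu replace that set by its convex hull, and their main theorem states that the algorithm PreTS asymptotically matches the relaxed constant. They leave open the gap to the unrelaxed bound and the trade-off between computation and samples. The gap can be infinite (Section 4.1). We therefore ask:

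*How close to the characteristic time can an algorithm come in a given running time, and how does the answer depend on the cone?*

Our contributions are as follows.

**1. Lower Bound.** Under the randomised Exponential Time Hypothesis (ETH), overhead $\rho$ requires a running-time exponent $\Omega((\kappa^2-1)/(\rho-1))$. On unrestricted cones, overhead $K^{1-\epsilon}$ in polynomial time would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3.2). These bounds apply to all algorithms, whether or not they try to compute $T$.

**2. Algorithm Design.** We build a hierarchy of relaxations with characteristic times $T_t\ge T$ satisfying (Theorem 4.2)
$$T_0\le\min\{\kappa^2,2K\}\,T,\qquad T_t\le\Big(1+\frac{7(\kappa^2-1)}{t}\Big)T\quad(t\ge1).$$
Level $t$ replaces the non-convex search by searches along at most $(2m+1)^{2t}$ rays.

**3. Sample Complexity Analysis.** Our algorithm attains $T_t\log(1/\delta)$ with an explicit remainder at every confidence level (Theorem 5.1). This determines the optimal exponent up to a constant factor for every $\kappa$ and $\rho$ (Corollary 5.2).

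### 1.1 Related Works

Auer et al. (2016) give gap-based bounds for the componentwise order, and Ararat and Tekin (2023) treat polyhedral cones. These bounds do not give the optimal leading constant.

Crepon et al. (2024) attain $T$ for the orthant with independent Gaussian objectives. Their cost per round is of order $Kp^L$ when $p$ arms are Pareto optimal, and they ask whether the degree in $K$ can be made independent of $L$. Kone et al. (2025) attain $T$ with correlated objectives. Their stopping rule draws on the order of $1/\delta$ posterior samples or more, which is exponential in $\log(1/\delta)$.

Das et al. (2025) give an $O(KL^2)$ method for the scalarised max-min expression that Shukla and Basu state over policies. That benchmark differs from the change-of-measure bound (2) used here. Degenne and Serré (2026) study the optimal statistical rates in general reward models. Brukhim et al. (2025) prove computational hardness of bandit learning for a specially constructed reward class. We know of no earlier bound that ties overhead to running time through the aperture of the cone.

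We borrow several tools.

- The splitting of alternatives in Proposition 3.1 is that of Crepon et al. (2024), written for a general cone.
- Lemma 4.1 combines Maurey's sampling argument (Pisier, 1981) with the perceptron argument (Novikoff, 1962). Enumerating sparse approximations is a standard device (Bădoiu et al., 2002; Barman, 2015).
- Allocations are computed by the method of Garg and Könemann (2007), inside an explore-then-verify scheme (Karnin, 2016).
- The hardness proof starts from the ETH lower bound for cliques (Chen et al., 2006).

## 2 Preference-based Pure Exploration Problem

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $\Delta_K$ for the simplex on $[K]$. The letter $C$ denotes an absolute constant that may change between occurrences.

**PrePEx: Problem Formulation.** There are $K\ge2$ arms with unknown means $M_k\in\mathbb R^L$. A pull of arm $k$ returns $M_k+\xi$, with independent noise across pulls. Lower bounds use $\xi\sim\mathcal N(0,\mathrm{Id})$. Upper bounds need only $\mathbb E e^{u^\top\xi}\le e^{\|u\|^2/2}$ for all $u$. A known invertible covariance, or covariance proxy, $\Sigma$ reduces to this case by applying $\Sigma^{-1/2}$ to the rewards and the cone.

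**Definition 2.1 (Preference cone).** Let $A$ be a set of $m$ unit vectors spanning $\mathbb R^L$, which we also view as the rows of a matrix. Put
$$\mu(v)=\min_{a\in A}a^\top v,\qquad \mathcal C=\{v:\mu(v)\ge0\}.$$
We assume that $\mathcal C$ has non-empty interior. It is *simplicial* if $m=L$.

**Definition 2.2 (Pareto optimal set).** Arm $j$ dominates arm $i$ if $M_j-M_i\in\mathcal C\setminus\{0\}$. The undominated arms form the Pareto optimal set $S^*$. For non-empty $S\subseteq[K]$, let $\Omega_S$ be the set of mean matrices $\lambda$ such that:

- $\lambda_j-\lambda_i\notin\mathcal C$ for all distinct $i,j\in S$;
- for each $i\notin S$, some $j\in S$ has $\mu(\lambda_j-\lambda_i)>0$.

The set $\Omega_S$ is open, and its members have Pareto optimal set $S$. We call $M$ *regular* if $M\in\Omega_{S^*}$, and consider only regular instances. At any other instance, an arbitrarily small perturbation changes the answer (Appendix A.1).

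**Definition 2.3 (Narrowness).** Let $y$ be the vector of least norm with $\mu(y)\ge1$. The *narrowness* of $\mathcal C$ is $\kappa=\|y\|\ge1$.

Thus $1/\kappa=\max_{\|u\|\le1}\mu(u)$ is the sine of the half-aperture of the widest circular cone in $\mathcal C$. This is the condition measure of Goffin (1980), and a similar constant appears in Korkmaz et al. (2024). By the minimax theorem,
$$\kappa^{-2}=\min_{\pi\in\Delta_m}\pi^\top AA^\top\pi .$$

**Example 2.1 (Correlated objectives).** Multiplying rewards by $A$ turns a simplicial cone into the orthant, with noise correlation matrix $AA^\top$. Simplicial cones therefore describe ordinary Pareto set identification with correlated objectives. Independent objectives have $\kappa^2=L$. If all pairwise correlations are at least $c>0$, then $\kappa^2\le1/c$ for every $L$.

We write $\delta=e^{-\ell}$ with $\ell$ a positive integer. For other $\delta$, round $\log(1/\delta)$ up. An algorithm stops after $\tau$ pulls and returns $\hat S$. It is *$(1-\delta)$-correct* if it returns a wrong set with probability at most $\delta$ on every regular instance. For $n\in\mathbb R_+^K$, define
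$$\Phi(n,M,S)=\inf_{\lambda\notin\Omega_S}\frac12\sum_kn_k\|M_k-\lambda_k\|^2,\tag{1}$$
$$T^{-1}=\max_{w\in\Delta_K}\Phi(w,M,S^*).\tag{2}$$

**Computational model.** When discussing running times, we take $A$ rational, with bit length $\langle A\rangle$. An algorithm is a probabilistic Turing machine with input $(K,A,\ell)$. It receives each reward rounded to as many binary digits as it requests, and pays for the digits it reads. The *size* of an instance is
$$I=K+\langle A\rangle+\log(2+\max_k\|M_k\|)+T.$$

**Definition 2.4 (Overhead and exponent).** Fix a sufficiently large absolute integer $\nu\ge4$. An algorithm has *overhead* $\rho$ and *exponent* $d\ge1$ on a class of cones if it is $(1-\delta)$-correct there and, for some constant $c$,
$$\mathbb E\tau\le\rho\,T\ell+cI^d\ell^{1-1/\nu},\qquad \mathbb E[\text{running time}]\le cI^d\ell^{\nu}\tag{3}$$
for all $\ell$ and all regular Gaussian instances with a cone in the class.

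The exponent must also control the lower-order sample term. Otherwise an algorithm could hide an exponential computation in a long burn-in that does not affect the limit $\delta\to0$. The choice of $\nu$ changes only the constant in our lower bound.

## 3 Lower Bound on Sample Complexity

We first record the statistical bound in the form that we need.

**Proposition 3.1 (Characteristic time).** With the convention $0/0=0$,
$$2\Phi(n,M,S)=\min\Big\{\min_{\substack{i,j\in S\\ i\ne j}}\frac{n_in_j}{n_i+n_j}\operatorname{dist}(M_j-M_i,\mathcal C)^2,\ \min_{i\notin S}G_i\Big\},\tag{4}$$
where
$$G_i=\inf_{x\in\mathbb R^L}\Big[n_i\|x\|^2+\sum_{j\in S}n_j\,\mu(M_j-M_i-x)_+^2\Big].$$
On a regular Gaussian instance, every $(1-\delta)$-correct algorithm, even one that may stop without an answer, satisfies
$$\mathbb E\tau\ge T\big(\mathbb P(\hat S=S^*)\,\ell-\log2\big).\tag{5}$$

The first terms in (4) are convex quadratic programs. The difficulty lies in $G_i$, the cost of freeing arm $i$ from all its dominators at once.

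**Theorem 3.2 (Lower bound under limited computation).**

1. Assume randomised ETH. There is a constant $c_*>0$ such that the following holds for all $\kappa>1$ and $\rho>1$. Any algorithm with overhead $\rho$ and exponent $d$ on the simplicial cones of narrowness at most $\kappa$ satisfies
$$d\ \ge\ c_*\,\frac{\kappa^2-1}{\rho-1}.$$
2. Let $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm has overhead $K^{1-\epsilon}$ and a finite exponent on all simplicial cones.

*Proof Intuition.* We encode a graph in the Pareto optimal arms and put many dominated arms at the origin. A $k$-clique gives each dominated arm a short way to escape its dominators. Without a clique, the arm must cross two facets that lean in opposite directions, which forces it further along the axis of the cone. The squared escape distances differ by a factor $1+\Theta((\kappa^2-1)/k)$. An algorithm with a smaller overhead reveals, through its number of pulls, whether the clique exists. Appendix A gives the proof.

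**Discussions.** The hard cones have full row rank, as Shukla and Basu assume. By Example 2.1, both statements also apply to the componentwise order with correlated objectives. Letting $\rho\downarrow1$ in part 1 rules out overhead exactly $1$ with any finite exponent, for every fixed $\kappa>1$.

## 4 Algorithm Design: PreRV

### 4.1 Relaxation of the Lower Bound

Convexifying the alternatives in the space of means loses too much. Let $K\ge3$, and take $i\in S^*$ and two other arms $j,k$. Add $sy$ to $M_j$ and subtract it from $M_k$. Arm $i$ becomes dominated both for large positive $s$ and for large negative $s$. So if the admissible range of means is wide enough, $M$ lies in the convex hull of its own alternatives, and the relaxed constant is infinite.

We use monotonicity instead. If $z-x\in\mathcal C$, then moving an arm by $z$ frees it at least as well as moving it by $x$. It suffices to find a few rays that dominate every vector at a small cost in norm. Put
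$$\chi=\kappa^2-1,\qquad q=\frac{y}{\kappa^2},\qquad \bar a=\frac{a}{a^\top y}-q\quad(a\in A).$$
For $t\ge1$, let $\rho_t=1+7\chi/t$ and
$$Z_t=\Big\{(\chi+\max\{t,\chi\})\,q+u:\ u\text{ is a sum of at most }2t\text{ vectors from }\{\pm\bar a:a\in A\}\Big\}.$$
Repetitions are allowed, so $|Z_t|\le\binom{2m+2t}{2t}\le(2m+1)^{2t}$.

**Lemma 4.1 (Dominating rays).** For every $x\in\mathbb R^L$ there are $z\in Z_t$ and $s\ge0$ such that $sz-x\in\mathcal C$ and $\|sz\|^2\le\rho_t\|x\|^2$.

Define $\Phi_t$ by formula (4), with $G_i$ replaced by
$$G_{i,0}=\inf_{s\ge0}\Big[n_is^2+\sum_{j\in S}n_j\big(\mu(M_j-M_i)-s\big)_+^2\Big]$$
for $t=0$, and by
$$G_{i,t}=\min_{z\in Z_t}\inf_{s\ge0}\Big[\frac{n_i}{\rho_t}\|sz\|^2+\sum_{j\in S}n_j\,\mu(M_j-M_i-sz)_+^2\Big]$$
for $t\ge1$. Set $\rho_0=\kappa^2$ and $T_t^{-1}=\max_{w\in\Delta_K}\Phi_t(w,M,S^*)$.

**Theorem 4.2 (Properties of the relaxation).** For every $t\ge0$:

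1. $\Phi/\rho_t\le\Phi_t\le\Phi$. Hence $T\le T_t\le\rho_tT$. Moreover, $T_0\le2KT$.
2. If $\max_k\|M_k-M_k'\|\le e$, then
$$\Big|\sqrt{\Phi_t(n,M,S)}-\sqrt{\Phi_t(n,M',S)}\Big|\le e\sqrt{2\|n\|_1}.$$
3. The map $n\mapsto\Phi_t(n,M,S)$ is an infimum of linear functions with non-negative coefficients. For rational data and positive $n$, a minimising linear function can be computed exactly in time $\binom{2m+2t}{2t}$ times a fixed polynomial in $t$ and the input length.

In particular, the relaxed allocation problem is a concave maximisation. When $L=1$ we have $\kappa=1$, and every level is exact.

### 4.2 Algorithm: Preference-based Relax-and-Verify (PreRV)

Given a level $t\ge0$ and $\ell$, set
$$\varepsilon=\frac1{10\lceil\ell^{1/3}\rceil},\qquad e_r^2=\frac{8L+8r+4\lceil\log_2(K\ell)\rceil}{2^r},\qquad \beta_r=(1+\varepsilon)(\ell+r)+\frac{4KL}{\varepsilon}.$$
Every empirical mean below uses fresh samples. A mean of $N$ rewards is computed to Euclidean accuracy $(KN)^{-1/2}$.

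**Algorithm 1 (PreRV).** For $r=1,2,\dots$:

1. **Sampling Rule.**
   - Pull each arm $2^r$ times to obtain $\hat M$. Let $S$ be its Pareto optimal set.
   - Compute $w\in\Delta_K$ such that $\phi:=\Phi_t(w,\hat M,S)\ge(1-2\varepsilon)\max_{w'\in\Delta_K}\Phi_t(w',\hat M,S)$, using Lemma C.1.
   - If $2e_r^2>\varepsilon^2\phi$, go to the next round.
   - Otherwise *verify*: pull each arm $k$ a further $N_k=2^r+\big\lceil \beta_rw_k/((1-3\varepsilon)^2\phi)\big\rceil$ times to obtain $\tilde M$.
2. **Stopping Rule.** Stop if $\Phi_t(N,\tilde M,S)>\beta_r$.
3. **Recommendation Rule.** On stopping, return $S$.

## 5 Upper Bound on Sample Complexity

**Theorem 5.1 (Upper bound).** For every cone and every $t\ge0$, PreRV is $(1-\delta)$-correct. On every regular instance with sub-Gaussian noise, and for every $\ell$,
$$\mathbb E\tau\le T_t\,\ell+CK(1+T_t)\Big(L+\log\big(K\ell(2+T_t)\big)\Big)\ell^{2/3}.$$
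Its expected running time is at most $\binom{2m+2t}{2t}\big((I+T_t+t)\ell\big)^C$. In particular,
$$\limsup_{\delta\to0}\frac{\mathbb E\tau}{\log(1/\delta)}\le\begin{cases}\min\{\kappa^2,2K\}\,T,&t=0,\\[2pt] \big(1+7(\kappa^2-1)/t\big)\,T,&t\ge1.\end{cases}$$

The proof is in Appendix C.

**Corollary 5.2 (The trade-off).** For $\kappa>1$ and $\rho>1$, let $d^*(\kappa,\rho)$ be the infimum of the exponents of algorithms with overhead $\rho$ on the cones of narrowness at most $\kappa$. Under randomised ETH,
$$d^*(\kappa,\rho)=\Theta\Big(1+\frac{\kappa^2-1}{\rho-1}\Big),$$
with constants independent of $\kappa$ and $\rho$. The upper bound is unconditional.

*Proof.* Take $t=\lceil7(\kappa^2-1)/(\rho-1)\rceil$. Then $T_t\le\rho T\le\rho I$ and $m\le I$. Theorem 5.1 gives (3) with exponent $2t+C$ and a constant $c$ depending on $\rho$ and $t$. The lower bound follows from Theorem 3.2 and $d\ge1$. ∎

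**Consequences.** Let $\epsilon\in(0,1)$.

1. *Wide cones.* For bounded $\kappa$ and fixed $\epsilon$, overhead $1+\epsilon$ is achievable in time polynomial in $K$, $L$ and $m$. This covers any number of objectives whose pairwise correlations are bounded below by a positive constant.
2. *Independent objectives.* Here $m=\kappa^2=L$. Taking $t=\lceil7L/\epsilon\rceil$ gives overhead $1+\epsilon$ in time $(C/\epsilon)^{2L}$ times a polynomial of fixed degree. Up to the factor $1+\epsilon$, this gives the dimension-independent degree in $K$ that Crepon et al. asked for.
3. *Unrestricted cones.* Level $0$ has overhead at most $2K$. By Theorem 3.2, polynomial time cannot improve the power of $K$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6 Conclusion and Future Works

We replaced the convex-hull relaxation of PrePEx by a hierarchy with a guaranteed loss. Under ETH, no algorithm has a better trade-off, up to a constant factor in the exponent.

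The lower bound concerns the worst cone of a given narrowness, and particular cones may be easier. Our benchmark is the Gaussian characteristic time, so sharper constants for other reward families remain to be studied. We have also not optimised the lower-order term.

# Appendix

## A Proofs of Lower Bounds

### A.1 Characteristic Time: Proof of Proposition 3.1

**Step 1: Splitting the alternatives.** We have $\lambda\notin\Omega_S$ exactly when at least one of the following holds:

- (a) $\lambda_j-\lambda_i\in\mathcal C$ for some distinct $i,j\in S$;
- (b) some $i\notin S$ has $\mu(\lambda_j-\lambda_i)\le0$ for all $j\in S$.

For (a), changing $M_j-M_i$ by a vector $v$ has minimal weighted squared cost $\frac{n_in_j}{n_i+n_j}\|v\|^2$.

For (b), fix $\lambda_i=M_i+x$. Each arm $j\in S$ must move by the distance from $M_j-M_i-x$ to $\{\mu\le0\}$. That set is a union of half-spaces with unit normals, so the distance is $\mu(M_j-M_i-x)_+$. This proves (4).

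**Step 2: Regular alternatives are dense.** In case (a), add $sy$ to $\lambda_j$ for a small $s>0$, which makes $\mu(\lambda_j-\lambda_i)>0$. In case (b), add $sy$ to $\lambda_i$, which makes $\mu(\lambda_j-\lambda_i)<0$ for all $j\in S$. Both conditions are open and exclude $\Omega_S$.

Matrices with $\mu(\lambda_j-\lambda_i)\ne0$ for all $i\ne j$ are dense. They are regular, because domination is then a strict partial order with positive margins. So every $\lambda\notin\Omega_S$ is a limit of regular instances whose answer is not $S$.

**Step 3: Change of measure.** Assume $\mathbb E\tau<\infty$, and let $n_k$ be the expected number of pulls of arm $k$. Apply Fact D.1 to the event that the algorithm returns $S^*$, and to each regular alternative. By Step 2,
$$\Phi(n,M,S^*)\ge\mathbb P(\hat S=S^*)\ell-\log2.$$
Homogeneity gives $\Phi(n,M,S^*)\le\|n\|_1/T$, which proves (5). ∎

### A.2 Limited Computation: Proof of Theorem 3.2

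Consider a graph whose vertex set $V$ is partitioned into $k$ non-empty classes. By a *clique* we mean $k$ pairwise adjacent vertices, one from each class. Fix $\kappa>1$ and write $\chi=\kappa^2-1$. We show that an algorithm with overhead
$$\rho\le1+\frac{\chi}{64k}\tag{6}$$
can be used to decide whether a clique exists.

**Step 1: The cone.** For positive rationals $\alpha,\eta,\zeta$ with $\alpha^2+\eta^2+\zeta^2=1$, put
$$g=\frac{\alpha}{4\eta},\qquad\theta=\frac{g^2}{k},\qquad H=\frac kg,\qquad R=H+g,\qquad h=\eta H.$$
Choose them so that
$$\eta\ge1/\kappa,\qquad\alpha^2/\eta^2\ge\chi/2,\qquad\zeta R\le\alpha/8.$$
Such points exist near $(\sqrt{1-\kappa^{-2}},\kappa^{-1},0)$, since rational points are dense on the sphere. For integer $\kappa\ge2$, accuracy inverse-polynomial in $\kappa$ and $k$ suffices, so stereographic projection finds one in polynomial time. Direct computation gives
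$$R^2=(1+\theta)(H^2+k),\qquad \rho\le1+\theta/2.\tag{7}$$

Take an orthonormal basis $e_0,(e_v)_{v\in V},(e'_v)_{v\in V}$ of $\mathbb R^{2|V|+1}$. Let $A$ consist of $e_0$ and the unit vectors
$$a_v^\pm=\pm\alpha e_v+\eta e_0+\zeta e_v'\qquad(v\in V).$$
These vectors form a basis, so the cone is simplicial. Since $\mu(e_0/\eta)\ge1$, its narrowness is at most $1/\eta\le\kappa$.

**Step 2: The arms.** A *clause* is one of the following subsets of $A$:

- for each class, the set of all $a_v^+$ with $v$ in that class;
- for each non-adjacent pair $u,v$ in different classes, the set $\{a_u^-,a_v^-\}$.

There are $p\le|V|^2$ clauses, and none contains another. Let $B=R+h+2$. For each clause $J$, define a mean $M_J$ by the invertible linear system
$$a^\top M_J=\begin{cases}h+\alpha,&a=a_v^+\in J,\\ h,&a=a_v^-\in J,\\ B,&a\in A\setminus J.\end{cases}$$
Add $N_0$ *null arms* with mean $0$, where
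$$n_*=\frac{128}{\alpha^2},\qquad N_0=\Big\lceil\frac{R^2}{\theta}\big((1+\theta/2)\,pn_*+10\big)\Big\rceil.$$

For $J\ne J'$, any $a\in J\setminus J'$ has $a^\top(M_J-M_{J'})\le-1$. Hence
$$\operatorname{dist}(M_J-M_{J'},\mathcal C)\ge1.\tag{8}$$
Also $\mu(M_J)\ge h>0$. The instance is therefore regular, and $S^*$ is the set of clause arms. Define
$$T_+=\frac{2N_0}{H^2+k},\qquad T_-=\frac{2N_0}{R^2}+pn_*.$$
By (7) and the choice of $N_0$,
$$T_+-\rho T_-\ge\frac{\theta N_0}{R^2}-(1+\theta/2)pn_*\ge10.\tag{9}$$

**Step 3: A clique implies $T\ge T_+$.** Let $U$ be a clique and put $x=He_0+\sum_{v\in U}e_v$. Then $(a_v^+)^\top x=h+\alpha$ for $v\in U$, and $(a_u^-)^\top x=h$ for $u\notin U$.

Every class meets $U$, and every non-adjacent pair has a member outside $U$. Thus $\mu(M_J-x)\le0$ for every clause $J$. It follows that $G_i\le n_i(H^2+k)$ for each null arm $i$. Any $w\in\Delta_K$ gives some null arm weight at most $1/N_0$, so $T\ge T_+$.

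**Step 4: No clique implies $T\le T_-$.** We claim that whenever $\|x\|\le R$, some clause has $\mu(M_J-x)\ge\alpha/8$.

Suppose not. For $a\notin J$ we have $a^\top(M_J-x)\ge B-R>\alpha/8$. So each clause $J$ contains a normal $a$ with $a^\top(M_J-x)<\alpha/8$.

From each class we can therefore select a vertex $v$ with
$$(a_v^+)^\top x>h+7\alpha/8.$$
Two selected vertices are non-adjacent, as there is no clique. Their clause shows that one of them, say $v$, also satisfies
$$(a_v^-)^\top x>h-\alpha/8.$$
Averaging the two inequalities gives
$$\eta\,e_0^\top x+\zeta\,(e_v')^\top x>h+3\alpha/8.$$
Since $\zeta R\le\alpha/8$, we obtain $e_0^\top x>H+\alpha/(4\eta)=R$. This contradicts $\|x\|\le R$ and proves the claim.

Give each null arm weight $2/R^2$ and each clause arm weight $n_*$. In $G_i$, the first term exceeds $2$ if $\|x\|>R$. Otherwise, the claim makes the sum at least $n_*\alpha^2/64=2$. By (8), each pair term in (4) is at least $n_*/2\ge2$. Thus $\Phi(n,M,S^*)\ge1$ with $\|n\|_1=T_-$, and $T\le T_-$.

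**Step 5: Detecting the clique from the number of pulls.** Let the algorithm satisfy (3). Let $\bar I$ be the size of the constructed instance with $T$ replaced by $T_-$, rounded up. Set
$$Q=\lceil c\rceil\bar I^{\lceil d\rceil},\qquad\ell=\lceil Q^\nu+2T_+\rceil,\qquad\Lambda=\lceil T_+Q\ell^\nu\rceil.$$
Run the algorithm with this $\ell$, and abort it after $\Lambda$ computation steps. The truncated algorithm is still $(1-\delta)$-correct. Let $\tau'$ be its number of pulls, and put
$$Y=\tau'+T_+\ell\,\mathbf 1\{\text{aborted}\}\in[0,2\Lambda].$$

If there is no clique, then $I\le\bar I$. Markov's inequality bounds the probability of aborting by $1/T_+$. By (3) and (9),
$$\mathbb EY\le\rho T_-\ell+\ell+\ell\le(T_+-8)\ell.$$

If there is a clique, let $\pi$ be the probability of aborting. Apply (5) and Step 3 to the truncated algorithm:
$$\mathbb EY\ge T_+\big((1-\pi-\delta)\ell-\log2\big)+T_+\ell\pi\ge T_+(\ell-2)\ge(T_+-1)\ell.$$

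By Chebyshev's inequality, comparing the average of $C\Lambda^2$ independent copies of $Y$ with $(T_+-4)\ell$ decides the problem with error at most $1/4$.

The means are rational, and each run reads at most $\Lambda$ digits. By inverting the normal distribution function numerically, each rounded coordinate can be simulated within total variation $2^{-\Lambda}$ in time polynomial in $\Lambda$. At most $C\Lambda^3$ coordinates are read in total, so the added error is negligible. We obtain a bounded-error decision procedure with running time
$$O\big(\bar I^{\,C\nu^2d}\big).\tag{10}$$

**Step 6: Proof of part 1.** Let $k=\lfloor\chi/(64(\rho-1))\rfloor$. If $k=0$, the claim follows from $d\ge1$ whenever $c_*\le1/64$. Otherwise (6) holds. As $\kappa$ and $k$ are fixed, $\bar I=O(|V|^2)$.

Take a 3-SAT formula with $n$ clauses, and split these into $k$ groups of size at most $\lceil n/k\rceil$. For each group, create a class with one vertex for each satisfying assignment of that group's variables. If a class is empty, the formula is unsatisfiable. Otherwise, join compatible assignments.

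The graph has a clique exactly when the formula is satisfiable, and $|V|\le k\,8^{\lceil n/k\rceil}$. By (10), we decide 3-SAT in time $O(2^{C\nu^2dn/k})$. Hypothesis D.4 forces $d\ge c_0k/(C\nu^2)$. Finally, $k\ge\chi/(128(\rho-1))$, which proves part 1.

**Step 7: Proof of part 2.** Now let $k\le|V|$ be part of the input. The clique problem is then NP-hard, by the construction in Step 6 with $k=n$. Take $\kappa=|V|^{\lceil2/\epsilon\rceil}$.

For large $|V|$ we have $\theta\ge1$, so $R\le2g\le\kappa/2$. Also $\alpha^2\ge(1-\kappa^{-2})/2\ge3/8$. Hence $K=p+N_0\le C\kappa^2|V|^2$, and for large $|V|$,
$$K^{1-\epsilon}\le C\kappa^{2-2\epsilon}|V|^2\le\frac{C\kappa^2}{|V|^2}\le1+\frac{\chi}{64k}.$$
Thus (6) holds with $\rho=K^{1-\epsilon}$. Since $\bar I$ is polynomial in $|V|$, (10) gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## B Proofs for the Relaxation

### B.1 Dominating Rays: Proof of Lemma 4.1

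Put $\sigma^2=1-\kappa^{-2}=\chi/\kappa^2$, and in this proof write $\theta=\chi/t$. Since $a^\top y\ge1$ and $q^\top y=1$,
$$\bar a\perp q,\qquad\|q\|^2=\kappa^{-2},\qquad\|\bar a\|^2=(a^\top y)^{-2}-\kappa^{-2}\le\sigma^2.$$
A vector $v$ belongs to $\mathcal C$ exactly when $(q+\bar a)^\top v\ge0$ for all $a\in A$.

**Step 1: Normalisation.** Replace $x$ by the point of least norm in $x+\mathcal C$. This does not increase the norm, and any vector that dominates the new point dominates the old one.

The new point has non-negative inner product with every vector of $\mathcal C$. By Farkas' lemma, it is a non-negative combination of the vectors $q+\bar a$. If it is zero, take $s=0$. Otherwise rescale it so that
$$x=q+x',\qquad x'\in\operatorname{conv}\{\bar a:a\in A\},\qquad\|x\|^2=\kappa^{-2}+\|x'\|^2.$$

**Step 2: A correction procedure.** Fix $\gamma>0$ and a starting point $v\perp q$ with $\|x'-v\|^2\le t\gamma^2\sigma^2$. While some $a$ has $|\bar a^\top(x'-v)|>\gamma\sigma^2$, add $\pm\gamma\bar a$ to $v$, using the sign of that inner product.

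Each step reduces $\|x'-v\|^2$ by more than $2\gamma^2\sigma^2-\gamma^2\sigma^2=\gamma^2\sigma^2$. The procedure therefore stops within $t$ steps, and then
$$|\bar a^\top(x'-v)|\le\gamma\sigma^2\quad\text{for all }a\in A.\tag{11}$$
For any $b\ge1+\gamma\chi$,
$$(q+\bar a)^\top(bq+v-x)=\frac{b-1}{\kappa^2}-\bar a^\top(x'-v)\ge0.$$
So $bq+v-x\in\mathcal C$.

**Step 3: The case $t\ge\chi$.** Draw $t$ independent vectors from a distribution on $\{\bar a\}$ with mean $x'$. Their average has expected squared distance at most $\sigma^2/t$ from $x'$. Start Step 2 at an average meeting this bound, with $\gamma=1/t$ and $b=1+\theta$. Then $bq+v\in\gamma Z_t$.

Since $x'$ is a convex combination of the $\bar a$, (11) gives $|x'^\top(v-x')|\le\sigma^2/t$. Therefore
$$\|v\|^2=\|x'\|^2+2x'^\top(v-x')+\|v-x'\|^2\le\|x'\|^2+3\theta\kappa^{-2}.$$
Using $\theta\le1$ and $\|x\|^2\ge\kappa^{-2}$,
$$\|bq+v\|^2\le\|x\|^2+(5\theta+\theta^2)\kappa^{-2}\le(1+6\theta)\|x\|^2.$$

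**Step 4: The case $t<\chi$.** Start Step 2 at $v=0$, with $\gamma=\|x\|/(\sigma\sqrt t)$. Then $\gamma\chi=\kappa\|x\|\sqrt\theta\ge1$, so we may take $b=2\gamma\chi$. Again $bq+v\in\gamma Z_t$.

The distance from $v$ to $x'$ never increases, so $\|v\|\le2\|x\|$. Using $\theta>1$,
$$\|bq+v\|^2\le(4\theta+4)\|x\|^2\le(1+7\theta)\|x\|^2.$$
This completes the proof. ∎

### B.2 Proof of Theorem 4.2

**Part 1.** The pair terms of $\Phi$ and $\Phi_t$ coincide, so we compare $G_i$ with $G_{i,t}$.

Let $t\ge1$. Given $x$, take $sz$ from Lemma 4.1. Then $\mu(v-sz)\le\mu(v-x)$ for all $v$, and $\|sz\|^2/\rho_t\le\|x\|^2$. Hence $G_{i,t}\le G_i$. Restricting $x$ to the rays in the definition of $G_i$ gives $G_i\le\rho_tG_{i,t}$.

Let $t=0$. The inequality $\mu(v-x)\ge\mu(v)-\|x\|$ gives $G_{i,0}\le G_i$. Taking $x=sy$ and using $\mu(v-sy)\le\mu(v)-s$ gives $G_i\le\kappa^2G_{i,0}$.

For the bound $T_0\le2KT$, put
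$$D=\min\Big\{\min_{\substack{i,j\in S^*\\ i\ne j}}\operatorname{dist}(M_j-M_i,\mathcal C),\ \min_{i\notin S^*}\max_{j\in S^*}\mu(M_j-M_i)\Big\}>0.$$
Taking $x=0$ in (4) gives $\Phi(w,M,S^*)\le D^2/2$ for all $w\in\Delta_K$. So $T\ge2/D^2$.

Next set $n_k=4/D^2$ for every $k$. Since $s^2+(D-s)_+^2\ge D^2/2$, we have $\Phi_0(n,M,S^*)\ge1$. Thus $T_0\le4K/D^2\le2KT$.

**Part 2.** Both $\mu$ and $\operatorname{dist}(\cdot,\mathcal C)$ are $1$-Lipschitz, and each difference of means changes by at most $2e$. For fixed $(z,s)$, the square root of the objective of $G_{i,t}$ is a Euclidean norm. Its first entry does not depend on $M$, and its entry for arm $j$ changes by at most $2e\sqrt{n_j}$.

That square root therefore changes by at most $2e\sqrt{\|n\|_1}$. The same bound holds for the pair terms. Take infima and divide by $\sqrt2$.

**Part 3.** Each objective defining $G_{i,t}$ is linear in $n$ with non-negative coefficients. For the pair terms, use
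$$\frac{n_in_j}{n_i+n_j}=\min_{b\in[0,1]}\big(n_ib^2+n_j(1-b)^2\big).$$
The vector $y$ and the squared distances to $\mathcal C$ are computed by Fact D.3. In particular, $Z_t$ and $\rho_t$ are rational.

Along one ray, each function $\mu(M_j-M_i-sz)_+$ is piecewise linear in $s$, with at most $m^2+m$ breakpoints. The objective is thus piecewise quadratic with $O(Km^2)$ pieces, and can be minimised exactly on each piece. Level $0$ is treated in the same way. ∎

## C Proofs for Sample Complexity Upper Bound

### C.1 Computing the Allocation

**Lemma C.1.** Let $f=\Phi_t(\cdot,\hat M,S)$ and $f^*=\max_{\Delta_K}f$. A vector $w\in\Delta_K$ with $f(w)\ge(1-2\varepsilon)f^*$ can be found with $J=2K\varepsilon^{-2}\lceil\log_2K\rceil$ calls to the routine of Theorem 4.2(3), on inputs of polynomial length.

*Proof.* This is the Garg–Könemann argument, with rounding. Start from $n^1=(1,\dots,1)$. At step $j$, obtain $c^j\ge0$ such that $(c^j)^\top n^j=f(n^j)$ and $(c^j)^\top n\ge f(n)$ for all $n$.

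If $c^j=0$, then $f^*=0$ and any $w$ works. Otherwise put $\gamma_j=1/\|c^j\|_\infty$. Round the entries of $\gamma_jc^j$ down to multiples of $\varepsilon/K$, call the result $\hat c^j$, and set
$$n_k^{j+1}=n_k^j(1+\varepsilon\hat c_k^j).$$
Bit lengths grow linearly in $j$. Return the best of the vectors $n^j/\|n^j\|_1$ for $j\le J$, and call its value $\phi$. We may assume $f^*>0$.

Let $W=\max_k\sum_j\gamma_jc_k^j$. Each $\gamma_jc^j$ has an entry equal to $1$, so $W\ge J/K$. Evaluating each $c^j$ at a maximiser of $f$ gives $f^*\sum_j\gamma_j\le W$. Hence
$$\|n^{J+1}\|_1\le K\exp\Big(\varepsilon\phi\sum_j\gamma_j\Big)\le K\exp(\varepsilon W\phi/f^*).$$

For the coordinate attaining $W$, the inequality $1+\varepsilon u\ge(1+\varepsilon)^u$ on $[0,1]$ gives
$$n_k^{J+1}\ge(1+\varepsilon)^{W-J\varepsilon/K}\ge(1+\varepsilon)^{(1-\varepsilon)W}.$$
Taking logarithms and combining,
$$\frac{\phi}{f^*}\ge(1-\varepsilon)(1-\varepsilon/2)-\frac{K\log K}{\varepsilon J}\ge1-2\varepsilon.$$
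This proves the lemma. ∎

### C.2 Proof of Theorem 5.1

**Step 1: Correctness.** Condition on the history before the verification in round $r$. Before rounding, the vector $(\sqrt{N_k}(\tilde M_k-M_k))_k\in\mathbb R^{KL}$ is $1$-sub-Gaussian. Rounding changes its norm by at most $1$. By Fact D.2, with probability at least $1-e^{-\ell-r}$,
$$\frac12\sum_kN_k\|\tilde M_k-M_k\|^2\le\frac12\Big(2\sqrt{KL}+\sqrt{2(\ell+r)}\Big)^2\le\beta_r.$$
If $S\ne S^*$, then $M\notin\Omega_S$. By (1), the left side is then at least $\Phi(N,\tilde M,S)\ge\Phi_t(N,\tilde M,S)$, so the algorithm does not stop. The total error probability is at most $\sum_{r\ge1}e^{-\ell-r}\le\delta$.

**Step 2: Good event.** Let $\mathcal E_r$ be the event that every empirical mean computed in round $r$ is within $e_r$ of the true mean. There are at most $2K$ such means, each from at least $2^r$ samples. Apply Fact D.2 with $u=2r+\lceil\log_2(K\ell)\rceil$, and use $(2\sqrt L+\sqrt{2u})^2\le8L+4u$. This gives
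$$\mathbb P(\mathcal E_r^c\mid\text{earlier rounds})\le2e^{-2r}/\ell.\tag{12}$$

**Step 3: Verification succeeds on the good event.** Suppose that round $r$ verifies and $\mathcal E_r$ holds. Then $\sqrt2e_r\le\varepsilon\sqrt\phi$. Theorem 4.2(2) gives
$$\sqrt{\Phi_t(w,\tilde M,S)}\ge(1-2\varepsilon)\sqrt\phi.$$
By monotonicity and homogeneity in the allocation, $\Phi_t(N,\tilde M,S)>\beta_r$. So the algorithm stops.

Likewise $\sqrt{\Phi_t(w,M,S)}\ge(1-\varepsilon)\sqrt\phi>0$, which forces $M\in\Omega_S$ and $S=S^*$. Applying Theorem 4.2(2) at an optimal allocation for $M$ gives
$$T_t^{-1/2}\le\big((1-2\varepsilon)^{-1/2}+\varepsilon\big)\sqrt\phi.$$
Hence
$$\frac1{(1-3\varepsilon)^2\phi}\le(1+C\varepsilon)T_t.\tag{13}$$

**Step 4: The number of rounds.** The sequence $e_r$ decreases. Let $r_0$ be the first round with $e_r^2\le\varepsilon^2/(8T_t)$. From the definitions of $e_r$ and $\varepsilon$,
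$$2^{r_0}\le C(1+T_t)\Big(L+\log\big(K\ell(2+T_t)\big)\Big)\ell^{2/3}.\tag{14}$$

For $r\ge r_0$, on $\mathcal E_r$,
$$\max_{w'\in\Delta_K}\sqrt{\Phi_t(w',\hat M,S^*)}\ge(1-\varepsilon/2)T_t^{-1/2}>0.$$
Thus $\hat M\in\Omega_{S^*}$, so $S=S^*$ and $\phi\ge1/(4T_t)$. The round therefore verifies, and it stops by Step 3. If $r^*$ is the last round, (12) gives
$$\mathbb P(r^*>r)\le2e^{-2r}\quad(r\ge r_0).\tag{15}$$
In particular, $\mathbb E2^{r^*}\le2^{r_0}+2$ and $\mathbb Er^*\le r_0+1$.

**Step 5: Counting pulls.** Let $P_r=\beta_r/((1-3\varepsilon)^2\phi)$ if round $r$ verifies, and $P_r=0$ otherwise. Round $r$ uses at most $3K2^r+P_r$ pulls. We bound three contributions.

- The terms $3K2^r$ contribute at most $6K(2^{r_0}+2)$ in expectation.
- On $\mathcal E_r$, the term $P_r$ is non-zero only if $r=r^*$. By (13), these terms contribute at most
$$(1+C\varepsilon)T_t\,\mathbb E\beta_{r^*}\le T_t\ell+CT_t\big(\varepsilon\ell+r_0+KL/\varepsilon\big).$$
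- Whenever round $r$ verifies, $1/\phi\le\varepsilon^2/(2e_r^2)\le2^r$, so $P_r\le3\cdot2^r\beta_r$. By (12), the terms on $\mathcal E_r^c$ contribute at most
$$\sum_{r\ge1}6\cdot2^re^{-2r}\beta_r/\ell\le CKL.$$

Adding these bounds and using (14) proves the sample bound. The asymptotic statement follows from Theorem 4.2(1).

**Step 6: Running time.** Round $r$ makes at most $3\cdot2^r(K+\beta_r)$ pulls. The prescribed accuracy needs $O(r+\log(KL\ell))$ fractional digits per coordinate. By sub-Gaussianity, every fixed moment of the length of the integer parts is polynomial in $I$.

By Lemma C.1 and Theorem 4.2(3), the expected time of round $r$, given that it is reached, is at most
$$\binom{2m+2t}{2t}\,2^r\big(r(t+1)I\ell\big)^C.$$
Summing over rounds with (14) and (15) proves the time bound. ∎

## D Useful Existing Results

**Fact D.1 (Kaufmann et al., 2016, Lemma 1).** Let $M$ and $\lambda$ be Gaussian instances with identity covariance. Suppose $\mathbb E_M\tau<\infty$, and let $n_k$ be the expected number of pulls of arm $k$ under $M$. For any event $E\subseteq\{\tau<\infty\}$ determined at time $\tau$,
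$$\frac12\sum_kn_k\|M_k-\lambda_k\|^2\ge\operatorname{kl}\big(\mathbb P_M(E),\mathbb P_\lambda(E)\big)\ge\mathbb P_M(E)\log\frac1{\mathbb P_\lambda(E)}-\log2,$$
where $\operatorname{kl}$ is the binary relative entropy.

**Fact D.2 (Hsu et al., 2012).** Let $X\in\mathbb R^n$ satisfy $\mathbb Ee^{v^\top X}\le e^{\|v\|^2/2}$ for all $v$. Then, for every $u>0$,
$$\mathbb P\big(\|X\|>\sqrt n+\sqrt{2u}\big)\le e^{-u}.$$

**Fact D.3 (Kozlov et al., 1979).** A convex quadratic function with rational coefficients can be minimised exactly over a rational polyhedron in polynomial time.

**Hypothesis D.4 (Randomised ETH).** There is $c_0>0$ such that no bounded-error randomised algorithm decides 3-SAT with $n$ clauses in time $O(2^{c_0n})$. By the sparsification lemma (Impagliazzo et al., 2001), this is equivalent to the usual statement in terms of the number of variables.
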